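\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\sign}{{\rm sign}}
\newcommand{\eop}{\hspace*{\fill}$\nabla$}
\newcommand{\eor}{\hspace*{\fill}$\Box$}

\begin{document}
\baselineskip 0.6cm

\title{{\bf Adaptive Output Tracking Control with One Adaptive Parameter
under Nonparametric Plant and Reference System Uncertainties}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies output tracking of an unknown nonlinear reference
system with bounded signals by an unknown nonlinear plant, when neither
system has a known parametrization. Two existence conditions are
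assumed. First, some locally Lipschitz controller of order at most
$\ell$, designed from the true models, achieves ultimate boundedness and
tracking, uniformly and at a preassigned rate that may be arbitrarily
slow. Second, some polynomial controller of order at most $\ell$ with
rational coefficients achieves input-to-state boundedness with
polynomial gains. Neither controller has to be known. We construct one
continuous, time-invariant controller of order $\ell+1$, with a single
adaptive parameter, which ensures global signal boundedness and
asymptotic tracking for all such problems, using noise-free
measurements. No further condition on zero dynamics, relative degree,
control direction or excitation is used. Counterexamples show that
neither the preassigned rate nor the second condition can be deleted,
and that no locally Lipschitz time-invariant controller of finite order
has the same property. The result concerns solvability: the transients
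can be extremely long and large.
\end{abstract}

\bigskip
{\bf Keywords}: Adaptive control, nonlinear systems, nonparametric
uncertainties, output tracking, reference model system, space-filling
curve.

\section{Problem Description}

Let the plant be a nonlinear system
\beq
\dot x(t)=f(x(t),u(t),x_m(t)),\quad y(t)=h(x(t)),
\label{plant}
\eeq
with state $x(t)\in R^n$ and input $u(t)\in R^M$, and let the reference
system (the leader) be
\beq
\dot x_m(t)=f_m(x_m(t),u_m(t)),\quad y_m(t)=h_m(x_m(t)).
\label{leader}
\eeq
The argument $x_m$ of $f$ allows the leader to disturb the plant, and
may be absent. The controller reads a vector
\beq
w(t)=h_w(x(t),x_m(t),u_m(t))\in R^q,
\eeq
whose first components form the tracking error $e(t)=y(t)-y_m(t)$. For
example, $w=(e,y,y_m,u_m)$ in an output feedback design, and components
of $x$ or $x_m$ are appended if they are measured.

Throughout, the maps $f,h,f_m,h_m,h_w$ are locally Lipschitz, $u_m$ is
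measurable, and $x_m$ and $u_m$ are bounded on $[0,\infty)$. The maps,
the bounds and the dimensions of $x$ and $x_m$ are unknown. We seek a
controller that keeps all signals bounded and makes
$\lim_{t\to\infty}e(t)=0$, from every initial condition.

\bigskip
{\bf The parametrized problem}. In classical model reference adaptive
control (MRAC), the designer chooses the reference system. Tao
\cite{t24} considered a reference system that is itself unknown, and
solved the tracking problem when both systems are linear. The plant is
minimum phase, with known relative degree $n^*$ and known sign of the
high frequency gain, and the leader has relative degree at least $n^*$.
For systems of order $n$, his design from inputs and outputs alone
updates $4n$ parameters. In \cite{t24e} the method is carried over to
discrete-time, multivariable and feedback linearizable systems. All
these designs express the uncertainty as an unknown parameter vector
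multiplying a known regressor.

\bigskip
{\bf The nonparametric problem}. A follower that does not know the
parameters of a nonlinear leader will seldom know the form of its
nonlinearities. A leader can also share the unstable zeros of the plant,
as when two aircraft are of the same type, and then tracking is possible
although the plant is not minimum phase. This leads to the question
addressed here:

\begin{quote}
{\it If the plant could track the leader with both models known, can one
adaptive controller make it do so with neither model known, and how many
adaptive parameters does this take?}
\end{quote}

Under the rate and boundedness conditions stated next, one parameter is
enough, even though the uncertainty is infinite-dimensional. If either
condition is deleted, no deterministic causal controller works for all
problems.

\section{Technical Background}
\label{sec:back}

This section explains the main difficulty, states the assumptions and
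contributions, and reviews earlier work.

\bigskip
{\bf Universal stabilization background}. M{\aa}rtensson \cite{m85}
proved that an unknown linear plant can be adaptively stabilized if the
order of some stabilizing controller is known. A scalar gain moves ever
more slowly along a dense curve of controllers. Density suffices because
the stabilizing controllers form an open set.

The controllers that track a driven leader do not form an open set. An
arbitrarily small error in a feedforward function leaves a persistent
tracking error. A dense curve can therefore miss every successful
controller, and a search that keeps restarting keeps producing large
errors.

We use a curve that passes exactly through the unknown controller, and
an update law that cannot carry the parameter past it. To see the idea,
suppose that $|e|\le|\Theta(\theta)-\Theta^*|$, where
$\Theta^*\in[0,1]^2$ is unknown and $\Theta:[0,1]\to[0,1]^2$ is
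Hilbert's curve. This curve is onto and H\"older with exponent $1/2$.
Hence $\Theta^*=\Theta(\theta^*)$ for some $\theta^*$, and the law
$\dot\theta=|e|^2$ satisfies $\dot\theta\le C|\theta-\theta^*|$.
Starting from zero, $\theta$ never passes $\theta^*$, so $e\in L^2$. In
our problem the unknown is a function, the error responds through
unknown dynamics, and a wrong controller can cause finite escape.

\bigskip
{\bf Notation and assumptions}. We write a controller of order
$\ell\ge0$ as
\beq
(\dot z+z,\;u)=K(\omega),\quad \omega=(z,w),\quad z\in R^\ell,
\label{form}
\eeq
and identify it with the map $K:R^{\ell+q}\to R^{\ell+M}$. Every
time-invariant state-space controller of order $\ell$ has this form. Let
${\cal P}$ be the countable set of such maps whose components are
polynomials with rational coefficients.

Fix the leader trajectory, and put $\chi=(x,z)$ and $\nu=(\dot z+z,u)$.
Then
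\beq
\dot\chi=\Phi(t,\chi,\nu),\quad\omega=\omega(t,\chi),\quad e=e(t,\chi).
\eeq
On bounded sets of $(\chi,\nu)$ these three maps are bounded and
Lipschitz in $(\chi,\nu)$, uniformly in $t$. Solutions are understood in
the sense of Carath\'eodory. We use $|\cdot|$ for the Euclidean norm,
$\|\cdot\|$ for the supremum norm of a map, and $[a]_+=\max\{a,0\}$.

A {\it rate} is a nonincreasing function $\rho$ on $[0,\infty)$ with
$1/(1+t)\le\rho(t)\le1$ and $\rho(t)\to0$. The designer fixes $\ell$ and
one rate $\rho$. For instance, $\rho(t)=1/(1+\ln(1+t))$ admits every
exponential and every polynomial decay in the following assumption.

\begin{description}
\item[] {\bf Assumption (A1)}: There exist a locally Lipschitz
controller $K^*$ of order $\ell$, a constant $b_0$, and a constant $c_r$
for each $r>0$, such that every solution of
$\dot\chi=\Phi(t,\chi,K^*(\omega))$ with $t_0\ge0$ and
$|\chi(t_0)|\le r$ satisfies, for all $t\ge t_0$,
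\beq
|\chi(t)|\le b_0+c_r\rho(t-t_0),\quad |e(t)|\le c_r\rho(t-t_0).
\label{A1}
\eeq

\item[] {\bf Assumption (A2)}: There exist $P\in{\cal P}$, a $C^1$
function $V(\chi)\ge1$ and constants $\lambda,c>0$, $p\ge1$ such that,
for all $t\ge0$, all $\chi$ and all $d\in R^{\ell+M}$,
\beq
|\chi|+|\omega|\le cV^p,\quad
\frac{\partial V}{\partial\chi}\,\Phi(t,\chi,P(\omega)+d)
\le-\lambda V+c(1+|d|)^p .
\label{A2}
\eeq
\end{description}

Assumption (A1) says that the problem with known models is solvable. It
is needed only along the actual leader trajectory, and it does not
restrict the growth of $K^*$. Assumption (A2) concerns boundedness only.
It holds for stabilizable and detectable linear plants with $y$ measured
and $\ell\ge n$, and for strict-feedback plants with polynomially
bounded nonlinearities and $x$ measured (see Section \ref{sec:app}).
None of $K^*$, $P$, $V$ or the constants is known to the designer.

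A controller can be {\it padded} with extra states $z'$ that obey
$\dot z'=-z'$ and are otherwise ignored. Padding preserves (A1), with
$c_r+r$ in place of $c_r$. It also preserves (A2), with $V+|z'|^2$ in
place of $V$ and with new constants that do not depend on the dimension
of $z'$. Thus $\ell$ only has to bound the orders of $K^*$ and $P$.

\bigskip
{\bf Contributions of this paper}. The main result is Theorem
\ref{thm:main}: one continuous controller of order $\ell+1$, built from
$\ell$, $\rho$ and the dimensions of $u$, $w$ and $e$, solves every
problem that satisfies (A1) and (A2). Theorem \ref{thm:order} removes
the knowledge of $\ell$, if the controller may activate new states
finitely many times. Theorem \ref{thm:noise} gives tracking to a chosen
tolerance under small measurement noise, when $P$ is affine. Three
counterexamples show that the preassigned rate, Assumption (A2) and the
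lack of Lipschitz continuity of the design cannot be removed.

\bigskip
{\bf Paper organization}. Section \ref{sec:design} constructs the
controller and Section \ref{sec:prop} analyzes it. Section \ref{sec:app}
verifies the assumptions for three classes of plants, and Section
\ref{sec:nec} gives the counterexamples.

\bigskip
{\bf Literature review}. Nonlinear versions of M{\aa}rtensson's
stabilization theorem were given by Pomet \cite{p92} and Ilchmann
\cite{i97}. Miller and Davison \cite{md92} combined a search over
controllers with an internal model, so that linear plants track signals
with known modes. Ho, Le, Doyle and Yue \cite{hldy21} bound the number
of violations of a control objective for nonlinear discrete-time
systems. They use the measured state, a known compact parametrization of
the uncertainty, and an oracle that supplies a robust controller for
each candidate model.

Asymptotic tracking without a parametrization is achieved by
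discontinuous terms \cite{l03}, \cite{xdqc04} or unbounded gains
\cite{lt19}, for plants with known relative degree and well-behaved
internal dynamics. Kernel-based adaptation \cite{bts22} achieves it for
matched uncertainties in a known function space, with an
infinite-dimensional adaptive state. On the negative side, Bin, Astolfi
and Marconi \cite{bam23} showed that smooth finite-dimensional
regulators cannot in general preserve exact regulation under
unstructured perturbations. Proposition \ref{prop:lip} is a version of
that phenomenon for unknown leaders. Proposition \ref{prop:A2} is in the
spirit of the limits of feedback found by Xie and Guo \cite{xg00}.

Three ideas in our design come from earlier work. The slowing scalar
search is due to \cite{m85}. Trapping a monotone search variable by
estimating its successive hitting times is the non-uniform small-gain
method of Tyukin, Steur, Nijmeijer and van Leeuwen \cite{tsnl08}, who
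applied it to finitely many nonlinearly entering parameters
\cite{tsnl13}. Space-filling curves are an established means of reducing
dimension in global optimization \cite{ss00}. To our knowledge, their
use in a space of controllers, and the resulting global tracking
theorem, are new.

\section{Adaptive Control Design}
\label{sec:design}

\subsection{Nominal Control Law}

Assumption (A1) states no robustness property. We first derive the one
that the design relies on, for the perturbed nominal loop
\beq
\dot\chi=\Phi(t,\chi,K^*(\omega)+d(t)).
\label{pert}
\eeq

\begin{lem}
\label{lem:nom}
Under (A1), for every $r_0>0$ there are $r>r_0$, $\delta_*\in(0,1]$ and
$L\ge1$ such that every solution of (\ref{pert}) on an interval
$[t_0,t_1]\subset[0,\infty)$ has the following properties.

(i) If $|\chi(t_0)|\le r_0$, and $|d(t)|\le\delta_*$ whenever
$|\chi(t)|\le r$, then $|\chi|<r$ on $[t_0,t_1]$.

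(ii) If $|\chi|\le r$ and $|d|\le\eta\le1$ on a subinterval $[t-T,t]$,
then
\beq
|e(t)|\le L\rho(T)+L\exp(LT)\,\eta .
\label{ebound}
\eeq
\end{lem}
{\bf Proof}: We may assume $r_0\ge b_0+2$. Put $r=b_0+c_{r_0}+2$. Taking
$t=t_0$ in (\ref{A1}) shows that $r>r_0$ and $b_0+c_r\ge r$. On the set
$|\chi|\le b_0+c_r$, $|d|\le1$, let $L_0\ge1$ be a Lipschitz constant of
$e$ in $\chi$, and of the right side of (\ref{pert}) in each of $\chi$
and $d$.

Suppose that $|\chi|\le r$ and $|d|\le\eta\le1$ on $[s,t]$. Let
$\bar\chi$ be the solution with $d=0$ and $\bar\chi(s)=\chi(s)$. Then
$|\bar\chi|\le b_0+c_r$, and Gronwall's inequality gives
\beq
|\chi(t)-\bar\chi(t)|\le\exp(L_0(t-s))\,\eta .
\label{gron}
\eeq
With $s=t-T$ and (\ref{A1}), this proves (ii) for $L=\max\{L_0,c_r\}$.

For (i), choose $T_*>0$ with $c_{r_0}\rho(T_*)\le1$, and put
$\delta_*=\exp(-L_0T_*)$. Let $|\chi(s)|\le r_0$. On $[s,s+T_*]$, up to
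the first time at which $|\chi|=r$, (\ref{A1}) and (\ref{gron}) give
$|\chi|\le b_0+c_{r_0}+1<r$. So there is no such time. If
$s+T_*\le t_1$, they also give $|\chi(s+T_*)|\le b_0+2\le r_0$. We apply
this for $s=t_0,\,t_0+T_*,\ldots$ in turn. \eop

\subsection{Controller Structure}

{\bf Curves of corrections}. For an integer $i\ge1$, let $\pi_i$ be the
nearest-point projection of $R^{\ell+q}$ onto the cube
$[-i,i]^{\ell+q}$. Let ${\cal B}_i$ be the set of maps
$B:R^{\ell+q}\to R^{\ell+M}$ such that
\beq
\|B\|\le1,\quad B=B\circ\pi_i,\quad
|B(\omega)-B(\omega')|\le i\,|\omega-\omega'|\ \mbox{ for all }
\omega,\omega' .
\eeq
This set is compact in the supremum norm, by the Arzel\`a--Ascoli
theorem. It is convex, and hence connected and locally connected. The
Hahn--Mazurkiewicz theorem \cite{s94} states that every nonempty
compact, connected, locally connected metric space is a continuous image
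of $[0,1]$. We join both ends of such a curve to $0$ by line segments
and reparametrize. This gives a continuous map
\beq
s\mapsto B_{i,s}\ \mbox{ from } [0,1] \mbox{ onto } {\cal B}_i,\quad
B_{i,s}=0\ \mbox{ for } s\le\tfrac12\mbox{ and for } s=1 .
\label{curve}
\eeq

\medskip
{\bf A list of coarse controllers}. The set
${\cal P}\times\{1,\frac12,\frac13,\ldots\}$ is countable. We fix a
sequence $(Q_i,\delta_i)$, $i\ge1$, in this set, in which every ordered
pair of its elements occurs infinitely often as two consecutive terms.

\bigskip
{\bf Adaptive control law}. The control law is
\beq
(\dot z+z,\;u)=K(\theta,\omega),
\label{law}
\eeq
where $\theta(t)\ge4$ is the scalar adaptive parameter. For
$\theta=4i+s$ with $i\ge1$ and $0\le s\le4$, the map $K(\theta,\cdot)$
and a drift $\sigma(\theta)$ are defined by
\beq
\begin{array}{llll}
\mbox{stage}&\mbox{range}&K(\theta,\cdot)&\sigma(\theta)\\ \hline
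\mbox{search}&0\le s\le1\quad&Q_i+\delta_iB_{i,s}&0\\
\mbox{acceleration}&1\le s\le2&Q_i&i(s-1)\\
\mbox{transfer}&2\le s\le3&(3-s)Q_i+(s-2)Q_{i+1}\quad&i\\
\mbox{deceleration}\quad&3\le s\le4&Q_{i+1}&i(4-s).
\end{array}
\label{table}
\eeq
Both $K$ and $\sigma$ are continuous.

\subsection{Adaptive Parameter Update Law}

{\bf A threshold function}. Let $\Gamma(4)=4$ and
$\Gamma(j+1)=\exp(\Gamma(j))$ for integers $j\ge4$, and interpolate
linearly. Then $\Gamma$ is increasing and $\Gamma(\theta)\ge\theta$.

\bigskip
{\bf An error weighting function}. For integers $j\ge4$, choose a
nondecreasing sequence $T_j\ge1$, and define $\eta_j$, so that
\beq
\rho(T_j)\le\frac1{2j^2},\quad \eta_j=\frac{\exp(-jT_j)}{2j^2}.
\eeq
Whatever the constant $L$ in Lemma \ref{lem:nom} is, we then have
\beq
L\rho(T_j)+L\exp(LT_j)\,\eta_j\le\frac1j\quad\mbox{for all } j\ge L.
\label{level}
\eeq
The curves (\ref{curve}) are uniformly continuous. So we can choose
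$\Delta_j\in(0,\frac12]$, with $\Delta_{j+1}\le\Delta_j/2$, such that
\beq
\|B_{i,s}-B_{i,s'}\|\le\eta_j\quad\mbox{whenever } i\le j
\mbox{ and } |s-s'|\le\Delta_j .
\label{mod}
\eeq
Define $\psi$ on $[0,\frac14]$ by
\beq
\psi(0)=0,\quad
\psi(1/j)=\frac{\Delta_{j+1}}{2T_{j+1}\Gamma(j)},\quad j\ge4,
\label{psi}
\eeq
and by linear interpolation between the points $1/j$. This function is
continuous and strictly increasing, and $\psi(1/j)\le1/\Gamma(j)$.

\bigskip
{\bf The adaptive law}. With the measured signal
$g=|\omega|+|K(\theta,\omega)|$, we update $\theta$ from
\beq
\dot\theta=\sigma(\theta)+\psi\big(\min\{|e|,1/\theta\}\big)
+\Big(\exp\big([g-\Gamma(\theta)]_+\big)-1\Big),\quad\theta(0)\ge4 .
\label{adapt}
\eeq
All three terms are nonnegative. The first makes the transfers fast. The
second drives the search. The third, called the overflow term, abandons
a controller when the signals become too large.

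The controller (\ref{law}), (\ref{adapt}) is continuous and
time-invariant, and has order $\ell+1$. Closed-loop solutions exist. We
do not assume that they are unique, and the results below hold for all
of them.

\section{Adaptive Control System Properties}
\label{sec:prop}

\subsection{Adaptive Law Properties}

The overflow term bounds the whole state, including its unmeasured part,
in terms of $\theta$. We write $V(t)$ for $V(\chi(t))$.

\begin{lem}
\label{lem:adapt}
Under (A2), along each maximal closed-loop solution there are constants
$C_1,p_1\ge1$ such that
\beq
V(t)\le C_1\Gamma(\theta(t))^{p_1}
\label{Vbound}
\eeq
on its interval of existence. If $\theta$ is bounded on that interval,
then the solution is defined on $[0,\infty)$, all signals are bounded,
and $\lim_{t\to\infty}e(t)=0$.
\end{lem}
{\bf Proof}: We apply (\ref{A2}) with $d=K(\theta,\omega)-P(\omega)$.
Here $C$ denotes various constants independent of $t$. Since $P$ is a
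polynomial, $c(1+|d|)^p\le C(1+g)^{p_1}$ for some $p_1\ge1$. With
$a=[g-\Gamma(\theta)]_+$, we have $1+g\le2\Gamma(\theta)+a$ and
$a^{p_1}\le C(\exp(a)-1)\le C\dot\theta$. Hence
\beq
\dot V\le-\lambda V+C\,\Gamma(\theta)^{p_1}+C\dot\theta .
\eeq
As $\theta$ is nondecreasing, integration gives
$V(t)\le V(0)+C\lambda^{-1}\Gamma(\theta(t))^{p_1}+C\theta(t)$. This
implies (\ref{Vbound}), because $\Gamma(\theta)\ge\theta\ge4$.

If $\theta$ is bounded, then so are $V$, $\chi$, $\omega$ and
$K(\theta,\omega)$, and the solution is global. Also $\dot x$ and
$\dot x_m$ are bounded, so $e$ is uniformly continuous. With
$\theta_\infty=\lim_{t\to\infty}\theta(t)$, the law (\ref{adapt}) gives
\beq
\int_0^\infty\psi\big(\min\{|e(t)|,1/\theta_\infty\}\big)\,dt
\le\theta_\infty-\theta(0).
\eeq
By Barbalat's lemma the integrand tends to zero, and hence $e(t)\to0$.
\eop

\subsection{Closed-loop System Properties}

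\begin{thm}
\label{thm:main}
Let the plant (\ref{plant}) and the reference system (\ref{leader})
satisfy Assumptions (A1) and (A2), for the order $\ell$ and the rate
$\rho$ used in the design. Then, with the controller (\ref{law}),
(\ref{adapt}) and any $x(0)$, $z(0)$ and $\theta(0)\ge4$, every maximal
closed-loop solution is defined on $[0,\infty)$, all its signals are
bounded, $\theta(t)$ converges, and
\[
\lim_{t\to\infty}(y(t)-y_m(t))=0 .
\]
\end{thm}
{\bf Proof}: By Lemma \ref{lem:adapt}, it suffices to show that $\theta$
is bounded. Suppose that it is not. Then, for every $\kappa\ge\theta(0)$,
there is a first time $\tau(\kappa)<\infty$ at which $\theta=\kappa$. We
will exhibit a value that $\theta$ cannot reach.

\bigskip
{\bf Choice of two consecutive list entries}. Put $V_0=2^pc/\lambda$. If
$|K(\theta,\omega)-P(\omega)|\le1$ on a time interval $[s,t]$, then
(\ref{A2}) gives
\beq
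V(t)\le\exp(-\lambda(t-s))V(s)+V_0 .
\label{decay}
\eeq
Put $r_0=c(V_0+1)^p+1$, and take $r$, $\delta_*$ and $L$ from Lemma
\ref{lem:nom}. Let $N$ be an integer such that $|\omega(t,\chi)|\le N$
for all $t$ and all $|\chi|\le r$. Choose
$\delta\in\{1,\frac12,\frac13,\ldots\}$ with $2\delta\le\delta_*$. By
the Weierstrass approximation theorem, there is $Q\in{\cal P}$ with
$|K^*-Q|\le\delta$ on $[-N,N]^{\ell+q}$. The map
\beq
B^*=\delta^{-1}(K^*-Q)\circ\pi_N
\eeq
is globally Lipschitz and bounded by one, so $B^*\in{\cal B}_i$ for all
large $i$. Moreover,
\beq
K^*(\omega)=Q(\omega)+\delta B^*(\omega)\quad
\mbox{whenever } |\chi|\le r .
\label{match}
\eeq
There are arbitrarily large indices $i$ with
\beq
(Q_i,\delta_i)=(P,1),\quad (Q_{i+1},\delta_{i+1})=(Q,\delta).
\eeq
We take such an index, large enough for the finitely many requirements
below. Nothing chosen so far depends on $i$.

\bigskip
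{\bf Step 1: recovery}. Put $G=\Gamma(4i-1)$. For
$\theta\in[4i-1,4i+2]$, (\ref{table}) gives
$\|K(\theta,\cdot)-P\|\le1$. By (\ref{Vbound}) and (\ref{decay}),
\beq
V(t)\le C_1G^{p_1}\exp\big(-\lambda(t-\tau(4i-1))\big)+V_0,\quad
\tau(4i-1)\le t\le\tau(4i+2).
\label{rec}
\eeq
On this interval $|\omega|\le cV^p$ and $g\le|\omega|+|P(\omega)|+1$. So
$g$ is bounded by a polynomial in $G$ that does not depend on $i$. For
large $i$ it follows that $g\le\exp(G)=\Gamma(4i)$.

The overflow term therefore vanishes in the search stage
$\theta\in[4i,4i+1]$, where
$\dot\theta\le\psi(1/(4i))\le1/\Gamma(4i)$. This stage lasts at least
$\exp(G)$ units of time. For large $i$, (\ref{rec}) then gives
$V(\tau(4i+2))\le V_0+1$, and so
\beq
|\chi(\tau(4i+2))|\le r_0-1 .
\eeq

\medskip
{\bf Step 2: transfer}. For $\theta\in[4i+2,4i+3]$ we have
$\dot\theta\ge i$, so this stage lasts at most $1/i$. In it,
$K(\theta,\cdot)$ is a convex combination of $P$ and $Q$. Hence
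$|\dot\chi|\le C_2$ as long as $|\chi|\le r_0$, with $C_2$ independent
of $i$. For $i>C_2$ we obtain
\beq
|\chi(\tau(4i+3))|\le r_0 .
\eeq

\medskip
{\bf Step 3: confinement}. The closed loop has the form (\ref{pert})
with $d=K(\theta,\omega)-K^*(\omega)$. For $\theta\in[4i+3,4i+5]$ we
have $\|K(\theta,\cdot)-Q\|\le\delta$. By (\ref{match}),
$|d|\le2\delta\le\delta_*$ whenever $|\chi|\le r$. Lemma
\ref{lem:nom}(i) gives
\beq
|\chi(t)|<r,\quad\tau(4i+3)\le t\le\tau(4i+5).
\label{conf}
\eeq
On this interval $g$ is bounded independently of $i$, so the overflow
term vanishes for large $i$. In the search stage $\theta\in[4i+4,4i+5]$
the adaptive law is therefore
\beq
\dot\theta=\psi\big(\min\{|e|,1/\theta\}\big).
\label{slow}
\eeq

\medskip
{\bf Step 4: trapping}. By (\ref{curve}), there is $s^*\in[\frac12,1]$
with $B_{i+1,s^*}=B^*$. Put $j_0=4i+5$, which is at least $L$ for large
$i$, and define
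\beq
\theta^*=4i+4+s^*,\quad t^*=\tau(\theta^*),\quad
t_j=\tau(\theta^*-\Delta_j),\quad j\ge j_0 .
\eeq
Since $\Delta_j\le\frac12$, all these times lie in the search stage
where (\ref{slow}) holds. On $[t_j,t^*]$ we have
$|\theta-\theta^*|\le\Delta_j$. Since $i+1\le j$, it follows from
(\ref{mod}), (\ref{match}) and (\ref{conf}) that
\beq
|d(t)|\le\eta_j,\quad t_j\le t\le t^* .
\label{dsmall}
\eeq
We claim that, for every $j\ge j_0$,
\beq
\dot\theta\le\psi\big(1/(j-1)\big)\quad\mbox{on } [t_j,t^*].
\label{claim}
\eeq
For $j=j_0$ this follows from (\ref{slow}) and $\theta\ge j_0-1$.
Suppose that it holds for some $j$. Then (\ref{psi}) gives
$\dot\theta\le\Delta_j/(2T_j)$ on $[t_j,t^*]$. Between $t_j$ and
$t_{j+1}$ the parameter advances by
$\Delta_j-\Delta_{j+1}\ge\Delta_j/2$, so
\beq
t_{j+1}-t_j\ge T_j .
\label{dwell}
\eeq
Thus $[t-T_j,t]\subset[t_j,t^*]$ for each $t\in[t_{j+1},t^*]$. Lemma
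\ref{lem:nom}(ii), (\ref{dsmall}) and (\ref{level}) give
$|e(t)|\le1/j$ for these $t$. By (\ref{slow}), the claim holds for
$j+1$.

Hence (\ref{claim}) and (\ref{dwell}) hold for all $j\ge j_0$, and
$t^*\ge\sum_{j\ge j_0}T_j=\infty$. This contradicts $t^*<\infty$, so
$\theta$ is bounded. \eop

\begin{rem}
\rm
The parameter may converge before it comes near $\theta^*$. The theorem
does not assert that the limit controller equals $K^*$, or that it would
work for another leader trajectory. As in classical MRAC, tracking is
obtained without identification. \eor
\end{rem}

\subsection{Extensions}

{\bf Unknown controller order}. Let the controller state be a sequence
$z=(z_1,z_2,\ldots)$ with $z(0)=0$. Replace the list by a sequence of
triples $(\ell_i,Q_i,\delta_i)$, where $Q_i$ is a rational polynomial
controller of order $\ell_i$. Again, every ordered pair of such triples
is to occur consecutively infinitely often. Form ${\cal B}_i$ and its
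curve for the order $\ell_i$. Each of these maps ignores the states with
index above $\ell_i$ and has zero components for them. Keep
(\ref{law})--(\ref{adapt}), with all of $z$ included in $\omega$. On any
bounded range of $\theta$, only finitely many states can be nonzero.

\begin{thm}
\label{thm:order}
If (A1) and (A2) hold for the design rate $\rho$ and some unknown finite
order $\ell$, then the conclusions of Theorem \ref{thm:main} hold for
this controller. Along each solution, only finitely many of its states
ever become nonzero.
\end{thm}
{\bf Proof}: Up to any time $\tau(\kappa)$ the closed loop is
finite-dimensional. We pad $K^*$ and $P$ to its dimension. As noted in
Section \ref{sec:back}, the constants in (A1) and (A2) do not depend on
the number of added states. The added states obey $\dot z'=-z'+\nu'$, so
the bounds and Lipschitz constants of $\Phi$, $\omega$ and $e$ on
Euclidean balls do not depend on that number either. The same is then
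true of $C_1,p_1,r_0,r,\delta_*,L$ and $N$.

We choose $Q$ and $B^*$ of order $\ell$, and take the consecutive
entries $(\ell,P,1)$ and $(\ell,Q,\delta)$. The remaining bounds in
Steps 1--3 involve only these fixed maps, and (\ref{mod}) involves only
finitely many curves for each $j$. So Steps 1--4 apply as written and
show that $\theta$ is bounded. The whole solution is then
finite-dimensional, and Lemma \ref{lem:adapt} applies. \eop

\bigskip
{\bf Measurement noise}. Suppose that the controller of order $\ell+1$
reads $\tilde w=w+\mu(t)$, with $\mu$ measurable. Let $\tilde\omega$ and
$\tilde e$ be the corresponding noisy signals. Fix a tolerance
$\varepsilon>0$, and replace $|e|$ in (\ref{adapt}) by the dead-zone
signal $[\,|\tilde e|-\varepsilon]_+$.

\begin{thm}
\label{thm:noise}
Let (A1) hold for some rate, not necessarily the design rate, and let
(A2) hold with an affine $P$. Then there is $\bar\mu>0$, depending on
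the problem and on $\varepsilon$ but not on the initial conditions, such
that $\sup_t|\mu(t)|\le\bar\mu$ implies that all closed-loop signals are
bounded and $\limsup_{t\to\infty}|e(t)|\le2\varepsilon$.
\end{thm}
{\bf Proof}: Since $P$ is affine, (\ref{A2}) holds with $\tilde\omega$
in place of $\omega$, for one larger constant $c$ and all $|\mu|\le1$.
So (\ref{Vbound}) and Steps 1 and 2 remain valid. Increase $N$ by one,
and let $L_1$ be a Lipschitz constant of $K^*$ on $[-N,N]^{\ell+q}$. Fix
$T$ such that the first term of (\ref{ebound}), for the true rate, is at
most $\varepsilon/4$. Choose $\delta$ and
$\bar\mu\le\min\{1,\varepsilon/2\}$ so small that
$\eta=2\delta+L_1\bar\mu$ satisfies $\eta\le\delta_*$ and
$L\exp(LT)\eta\le\varepsilon/4$.

If $\theta$ is unbounded, Step 3 applies to
$d=K(\theta,\tilde\omega)-K^*(\omega)$, with $|d|\le\eta$. In the first
$T$ units of time after $\tau(4i+4)$, the parameter advances by at most
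$T/\Gamma(4i+4)$, which is less than one for large $i$. From then until
$\tau(4i+5)$, (\ref{ebound}) gives $|\tilde e|\le\varepsilon$, so
$\dot\theta=0$. Thus $\theta$ cannot reach $4i+5$, a contradiction.
Finally, $[\,|\tilde e|-\varepsilon]_+\ge[\,|e|-2\varepsilon]_+$, and
the argument of Lemma \ref{lem:adapt} shows that the latter signal tends
to zero. \eop

\section{Applications to Classes of Plants}
\label{sec:app}

We now verify (A1) and (A2) for three classes of plants. The design of
Section \ref{sec:design} is the same for all of them. Let $w_m$ collect
the measured leader signals, including $y_m$ and $u_m$. We assume that
the leader has an observer, which need not be known.

\begin{description}
\item[] {\bf Assumption (A3)}: There exist a locally Lipschitz system
$\dot\zeta=F_m(\zeta,w_m)$, $\hat x_m=H_m(\zeta,w_m)$ of order $\ell_m$
and positive constants $b_m,\lambda_m,c_r$ such that, for all
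$t\ge t_0\ge0$ and $r>0$, $|\zeta(t_0)|\le r$ implies
\[
[\,|\zeta(t)|-b_m]_++|\hat x_m(t)-x_m(t)|
\le c_r\exp(-\lambda_m(t-t_0)).
\]
\end{description}

This holds with $\ell_m=0$ if $x_m$ is measured. With only $y_m$ and
$u_m$ measured, it holds with $\ell_m=\dim x_m$ for
\beq
\dot x_m=A_mx_m+\varphi_m(y_m,u_m),\quad y_m=C_mx_m,
\label{inj}
\eeq
where $(A_m,C_m)$ is detectable and $\varphi_m$ is any locally Lipschitz
map. Indeed, a Luenberger observer then has stable linear error
dynamics.

We say that a smooth single-output leader has relative degree at least
$n^*$ if $y_m,\ldots,y_m^{(n^*-1)}$ are smooth functions of $x_m$ alone.
For a monic stable polynomial $P_m(s)$ of degree $n^*$, the equivalent
reference input of \cite{t24} is then
\beq
r_m=P_m(s)[y_m]=\alpha(x_m,u_m)
\label{rm}
\eeq
for a smooth function $\alpha$. We need no parametrization of $\alpha$.

\subsection{Linear Plants}

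\begin{cor}
\label{cor:lin}
Let the plant be $\dot x=Ax+Bu$, $y=Cx$, with $w=(e,y,w_m)$, and let
(A3) hold. Suppose that a linear controller of order $\ell_c$, with
inputs $y$ and $v$, stabilizes the plant internally. Suppose also that,
for some locally Lipschitz $\alpha$, this loop driven by
$v=\alpha(x_m,u_m)$ has a solution with $y\equiv y_m$. Then Theorem
\ref{thm:main} applies for every $\ell\ge\ell_c+\ell_m$ and every rate.
\end{cor}
{\bf Proof}: The solution with $y\equiv y_m$ is bounded, since the loop
is stable and $v$ is bounded. Let $K^*$ consist of the linear
controller, the observer and $v=\alpha(\hat x_m,u_m)$. The deviation
from that solution obeys a stable linear system whose input decays
exponentially, uniformly in $t_0$. This gives (A1). For (A2), set $v=0$
and replace the controller matrices by nearby rational ones. The loop
remains stable, and we take $V$ to be one plus a quadratic Lyapunov
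function. Padding completes the proof. \eop

\bigskip
{\bf Minimum phase plants}. Let a single-input single-output plant be
stabilizable, detectable and minimum phase, with relative degree $n^*$.
Let the leader satisfy (A3) and have relative degree at least $n^*$. The
standard matching state feedback \cite{t03}, implemented with a plant
observer, is stabilizing and gives $P_m(s)[y]=v$ when the observer error
is zero. Take $v=r_m$ from (\ref{rm}), and choose $x(0)$ so that
$y^{(j)}(0)=y_m^{(j)}(0)$ for $j<n^*$. Then $y\equiv y_m$.

In particular, the output feedback problem of \cite{t24} is solved by a
controller of order $2n+1$, without knowledge of $n^*$ or of the sign of
the high frequency gain. The same controller handles the $n$th order
nonlinear leaders (\ref{inj}) of relative degree at least $n^*$.

\bigskip
{\bf Nonminimum phase plants}. Let $(A,B,C)$ be stabilizable and
detectable, with arbitrary zeros. Let the leader be
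$\dot x_m=Ax_m+B\varphi(y_m,u_m)$, $y_m=Cx_m$, for an unknown locally
Lipschitz $\varphi$. Take $u=F\hat x+v$, where $A+BF$ is stable and
$\hat x$ comes from a plant observer. For $v=\varphi(y_m,u_m)-Fx_m$, the
loop has the solution $x=\hat x=x_m$. So Corollary \ref{cor:lin} applies
with $\ell=2n$.

\subsection{Strict-Feedback Plants}

Consider the plant
\beq
\dot x_j=b_jx_{j+1}+\varphi_j(x_1,\ldots,x_j),\quad j=1,\ldots,n,\quad
x_{n+1}=u,\quad y=x_1 .
\label{sf}
\eeq
The constants $b_j\ne0$ and their signs are unknown. The functions
$\varphi_j$ are unknown, smooth and bounded by unknown polynomials.

\begin{cor}
For the plant (\ref{sf}) with $w=(e,x,w_m)$, and a leader of relative
degree at least $n$ that satisfies (A3), Theorem \ref{thm:main} applies
for every $\ell\ge\ell_m$ and every rate. In particular, if $x_m$ is
measured, a first-order controller suffices.
\end{cor}
{\bf Proof}: The triangular map $x\mapsto(y,\ldots,y^{(n-1)})$ is a
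global diffeomorphism, and $P_m(s)[y]=a(x)+b_1\cdots b_nu$ for a smooth
function $a$. The law $u=(\alpha(\hat x_m,u_m)-a(x))/(b_1\cdots b_n)$
gives $P_m(s)[e]=\alpha(\hat x_m,u_m)-\alpha(x_m,u_m)$. Hence
$(e,\ldots,e^{(n-1)})$ decays exponentially, and (A1) follows.

For (A2) we use backstepping with nonlinear damping \cite{kkk95}. Put
$v_0=0$ and $s_j=x_j-v_{j-1}$. Given a polynomial
$v_{j-1}(x_1,\ldots,x_{j-1})$, the function
$\Omega_j=\varphi_j-\dot v_{j-1}$ depends only on $x_1,\ldots,x_j$ and
is polynomially bounded. Choose an integer $N_j$ so large that
$D_j=N_j(1+x_1^2+\cdots+x_j^2)^{N_j}$ satisfies
$|b_j|D_j\ge\Omega_j^2+b_j^2+1$, and put $v_j=-\sign[b_j]D_js_j$. Then
\[
s_j\dot s_j=s_j(b_js_{j+1}+b_jv_j+\Omega_j)
\le-s_j^2+\tfrac14s_{j+1}^2+\tfrac14 .
\]
The polynomial $P=v_n$ has integer coefficients. For $u=P+d$ we have
$s_{n+1}=d$, and $V=1+s_1^2+\cdots+s_n^2$ satisfies
$\dot V\le-V+1+\frac n2+\frac12d^2$. Since $x$ is a polynomial function
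of $(s_1,\ldots,s_n)$, (A2) follows after padding. \eop

\subsection{Contracting Plants}

The last class is nonlinear and need not be affine in $u$. It may have
unstable zero dynamics, or no relative degree.

\begin{cor}
Let the plant be $\dot x=f(x,u)$, $y=h(x)$, with $w=(e,w_m)$, and let
(A3) hold. Suppose that $f(0,\cdot)$ and $h$ are polynomially bounded,
and that for some $S=S^T>0$,
\beq
(x-x')^TS\big(f(x,u)-f(x',u)\big)\le-|x-x'|^2\quad\mbox{for all }x,x',u.
\eeq
If, for some locally Lipschitz $\alpha$, the input
$\bar u=\alpha(x_m,u_m)$ admits a plant solution $\bar x$ with
$h(\bar x)\equiv y_m$, then Theorem \ref{thm:main} applies for every
$\ell\ge\ell_m$ and every rate.
\end{cor}
{\bf Proof}: For $u=d$, the function $V=1+x^TSx$ satisfies
$\dot V\le-|x|^2+|Sf(0,d)|^2$. This gives (A2) with $P=0$, and shows
that $\bar x$ is bounded. For $u=\alpha(\hat x_m,u_m)$ and
$\tilde x=x-\bar x$, the same calculation gives
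\[
\frac{d}{dt}\,\tilde x^TS\tilde x
\le-|\tilde x|^2+\big|S\big(f(\bar x,u)-f(\bar x,\bar u)\big)\big|^2 .
\]
The last term decays exponentially by (A3), and (A1) follows. \eop

\section{Study of the Design Conditions}
\label{sec:nec}

In this section the plants and leaders start from the zero state. A {\it
causal controller} is either a continuous finite-dimensional system with
a fixed initial state, or any deterministic causal rule that generates
$u$ from $w$. It {\it solves} a problem if closed-loop solutions exist,
each solution on an interval $[0,T]$ extends to $[0,\infty)$, and
$e(t)\to0$ along each solution on $[0,\infty)$. A closed-loop solution
for one problem is also a solution for another, for as long as their
equations agree along it.

\subsection{The Preassigned Rate}

Theorem \ref{thm:main} gives a controller for each rate. No controller
works for all rates at once.

\begin{prop}
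\label{prop:rate}
No causal controller solves all problems that satisfy (A2), and (A1) for
some rate, with $\ell=0$.
\end{prop}
{\bf Proof}: Consider
\beq
\dot x=-x+u,\quad y=h(x),\quad \dot y_m=-y_m+u_m,\quad w=(e,x,y_m,u_m),
\label{ex1}
\eeq
where $0\le u_m\le1$, and $h$ is smooth and equals $h_0(x)=-x^2/(1+x^2)$
outside a bounded set. Then (A2) holds with $P=0$ and $V=1+x^2$.
Assumption (A1) holds in the following two cases.

(I) $h=h_0$ and $u_m(t)\to0$. Here we take $u=0$ and
$\rho(t)=\max\{1/(1+t),\sup_{s\ge t}y_m(s)\}$.

(II) $u_m$ is eventually equal to a constant $h(\bar x)$. Here we take
$u=\bar x$, and the decay is exponential.

Suppose that a controller solves all these problems. Starting from
$t_0=0$, we construct an input $u_m$ and a closed-loop solution for
$h=h_0$. Assume that they are defined on $[0,t_i]$, and put
$X=1+\max_{[0,t_i]}|x|$. Choose $h$ equal to $h_0$ on $[-X,X]$ with
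$h(X+1)=2^{-i}$, and set $u_m=2^{-i}$ after $t_i$. This is a problem of
type (II), so the solution extends with $h(x(t))\to2^{-i}$. Since
$h\le0$ on $[-X,X]$, there is a first time $t_i'>t_i$ at which $|x|=X$.
Up to $t_i'$ the solution is also a solution for $h_0$, and
$e(t_i')\le-\frac12$.

Now set $u_m=0$ after $t_i'$ and $h=h_0$. This is a problem of type (I),
so the solution extends to $t_{i+1}=t_i'+1$. By induction we obtain a
solution on $[0,\infty)$ for $h=h_0$, with $u_m(t)\to0$. This problem is
of type (I), but $e(t_i')\le-\frac12$ for all $i$, a contradiction. \eop

\begin{rem}
\rm
The same example explains why Theorem \ref{thm:noise} gives up exact
tracking. Take $h=h_0$ and a leader at rest, and let measurement noise
imitate a leader with constant input $a\in(0,1]$. This noise has size at
most $2a$. A solution on $[0,\infty)$ with bounded $x$ would also be a
solution of a type (II) problem, with $e\not\to0$. So every controller
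that solves all type (II) problems loses boundedness, for this plant,
under arbitrarily small noise. \eor
\end{rem}

\subsection{The Boundedness Condition}

\begin{prop}
\label{prop:A2}
No causal controller solves all problems that satisfy (A1) with $\ell=0$
and exponential decay, even if the plant state is measured and $y_m=0$.
\end{prop}
{\bf Proof}: Let $\phi:[0,\infty)\to[0,1]$ be smooth, equal to one on
$[0,\frac12]$ and zero on $[1,\infty)$. For $a\in[0,1]^2$ and
$\beta\in(0,1]$, consider the plant
\beq
\dot\xi=-\xi+{\rm sat}(u),\quad
\dot y=1-(1+y)\,\phi\big((1+y^2)|\xi-a|/\beta\big),\quad w=(y,\xi),
\eeq
where $\xi,u\in R^2$ and sat clips each component to $[-1,1]$. Under
$u=a$, the error $\xi-a$ decays exponentially, while
$|y(t)|\le|y(t_0)|+t-t_0$. So after a delay that is uniform on bounded
sets of initial states, $\phi=1$ and $\dot y=-y$. Thus (A1) holds with
exponential decay.

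Suppose that a controller solves all these problems. For $a=(1,1)$,
every input gives $|\xi(t)-a|\ge\exp(-t)$. If also $\beta=\exp(-T)$,
then $\phi=0$ on $[0,T]$. Taking $T=1,2,\ldots$ in turn, we obtain a
closed-loop solution on $[0,\infty)$ for the system with $\phi$ replaced
by zero. Along it, $y(t)=t$ and $|\dot\xi|\le3$.

Consider the points $a$ with $(1+t^2)|\xi(t)-a|<\beta$ for some
$t\in[j,j+1]$. They lie within $\beta/(1+j^2)$ of a curve of length at
most three. So they fill an area of at most $C\beta/(1+j^2)$, for an
absolute constant $C$. For small $\beta$, the sum over $j\ge0$ is less
than one, and some $a\in[0,1]^2$ lies in none of these sets. For this
$(a,\beta)$, the term $\phi$ vanishes along the whole solution. It is
therefore a closed-loop solution with $e(t)=t$, a contradiction. \eop

\subsection{The Regularity of the Controller}

Consider the scalar problems
\beq
\dot y=-y+u,\quad\dot y_m=-y_m+\varphi(u_m),\quad u_m(t)=\cos t,\quad
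w=(e,y_m,u_m),
\label{ex3}
\eeq
where $\varphi$ is an unknown polynomial. They satisfy (A1) and (A2)
with $\ell=0$, $K^*=\varphi(u_m)$ and $P=0$. By Theorem \ref{thm:main},
one continuous first-order controller solves all of them with bounded
signals.

\begin{prop}
\label{prop:lip}
No controller $\dot\zeta=F(\zeta,w)$, $u=H(\zeta,w)$, $\zeta\in R^N$,
with locally Lipschitz $F$ and $H$ solves all problems (\ref{ex3}) with
bounded signals. Neither does any continuous static controller $u=H(w)$.
\end{prop}
{\bf Proof}: Suppose that such a controller exists, and fix $\varphi$.
Shift a bounded closed-loop solution in time by $2\pi j$, with
$j\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence converges
locally uniformly to a solution with $e\equiv0$. This limit satisfies
\beq
\dot y=-y+H(\zeta,0,y,\cos t),\quad\dot\zeta=F(\zeta,0,y,\cos t),
\label{lim}
\eeq
and $H(\zeta(t),0,y(t),\cos t)=\varphi(\cos t)$. The system (\ref{lim})
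does not involve $\varphi$.

In the Lipschitz case, fix $N+2$ distinct times in $[0,\pi]$. The
initial states in $R^{N+1}$ for which the solution of (\ref{lim}) exists
on $[0,\pi]$ form an open set. The map from this set to the values of
$H$ at the chosen times is locally Lipschitz, so its image has measure
zero in $R^{N+2}$. But by polynomial interpolation, the values of
$\varphi(\cos t)$ at these times cover $R^{N+2}$, a contradiction.

In the static case, the constant polynomials $\varphi=a$ give
$H(0,a,\cos t)=a$ for all $a$ and $t$. So (\ref{lim}) reduces to
$\dot y=0$, and $\varphi(\cos t)=y$ is constant. This fails for
$\varphi(u_m)=u_m$. \eop

\section{Concluding Remarks}

We have shown that asymptotic tracking of an unknown nonlinear leader
with bounded signals, by an unknown nonlinear plant, requires no
parametrization of either system. It suffices that a locally Lipschitz
nominal controller tracks at a preassigned rate, as in (A1), and that a
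rational polynomial controller gives the boundedness property (A2). A
bound on their orders, plus one adaptive state, is then enough to build
the controller. This extends M{\aa}rtensson's principle from linear
stabilization to nonlinear output tracking.

The design gives no useful bound on the transients, and its parameter
must be stored with unlimited precision, so it is not proposed for
implementation. The results of Section \ref{sec:nec} show that, at this
level of generality, a finite-order time-invariant design cannot be
Lipschitz, and an exact design cannot tolerate all small measurement
noise. It remains open which intermediate classes of plants and leaders
allow exact tracking with polynomial transient bounds, and whether a
controller of one fixed finite order can serve for all $\ell$.

\end{document}
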